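# The Optimal Dimension Exponent of Regularized Online RLHF with Low-Rank Preferences Is 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regularized max-regret in online RLHF under the Generalized Bilinear Preference Model (GBPM), in which a skew-symmetric matrix of rank at most $2r$ acts on $d$-dimensional features. For well-conditioned features and regularization weight $\eta^{-1}$, Lee et al. (2026) proved a bound of $\tilde O(\eta d^5\wedge d^{5/2}\sqrt T)$ and asked how much low rank can help in high dimensions. Counting parameters suggests the rate $\eta dr$. We show that this is false at polynomial horizons. Every learner suffers $\tilde\Omega(\eta d^{3/2}r^{1/2}\wedge d^{3/4}r^{1/4}\sqrt T)$ on some instance with i.i.d. prompts, KL regularization, and the best possible feature coverage. We also give a polynomial-time algorithm that matches this bound up to logarithmic factors for every fixed rank and every strongly convex regularizer. The match holds when each prompt has polynomially many, well-conditioned responses; nonlinear links add a warm-up whose length does not depend on $\eta$. Both bounds come from one fact: a linear relation among responses can be *tested* $\sqrt d$ times faster than their preference vectors can be *estimated*.

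## 1 Introduction

**General Preference Learning.** Preferences with cycles have no reward representation, so Nash learning seeks an equilibrium of a regularized preference game instead (Munos et al., 2024; Ye et al., 2024). Under KL regularization, the deployed player can achieve polylogarithmic regret (Wu et al., 2025; Nayak et al., 2025). Lee et al. (2026) showed that strong convexity alone gives such rates in the GBPM (Zhang et al., 2025).

**The Role of Rank.** The dependence on dimension is much less understood. With coverage constant $C_{\min}\le 1/d$, Greedy Sampling has regret $\tilde O(\eta d^4C_{\min}^{-1})$, and Explore-Then-Commit has regret $\tilde O(C_{\min}^{-2}\sqrt{\eta rT})$ (Lee et al., 2026). The first bound ignores the rank, and the second gives up the fast rate. That paper also shows that the model has metric entropy $\tilde O(dr)$ but eluder dimension $\tilde\Theta(d^2)$. It contains no regret lower bound. We therefore ask:

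> *When the horizon is polynomial in the dimension, how much does low rank reduce the regret?*

**Contributions.** For fixed rank and well-conditioned features, the optimal dimension factor is neither $d$ nor $d^2$. It is $d^{3/2}$.

- **Testing Linear Relations.** One quadratic statistic measures, for all short linear relations among responses simultaneously, how much each is violated against the responses that the max-player has played. Its additive error is $\tilde O(\sqrt d\,C_{\min}^{-1})$ **(Section 3)**.
- **An Efficient Upper Bound.** Under per-prompt coverage, our algorithm has regret $\tilde O(\eta\,\mathrm{poly}(r)\sqrt d\,C_{\min}^{-1})$ after its warm-up. It needs no equilibrium oracle and no rank-constrained optimization **(Section 4.2)**.
- **A Matching Lower Bound.** No learner, efficient or not, improves on the exponent $3/2$, even when $r=1$ and $C_{\min}=1/d$ **(Section 4.3)**.

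## 2 Problem Setting

### 2.1 Generalized Bilinear Preference Model

Each prompt $x$ has $K\ge2$ responses, with known features $\phi(x,a)$ in the unit ball of $\mathbb R^d$. Response $a$ beats response $b$ with probability $\mu(z_x(a,b))$, where
$$z_x(a,b)=\phi(x,a)^\top\Theta_\star\phi(x,b).$$
The unknown matrix $\Theta_\star$ is skew-symmetric, with rank at most $2r$ and nuclear norm at most $S$. Its singular values come in pairs, so all scores lie in $\mathcal I=[-S/2,S/2]$.

The known link satisfies $\mu(z)+\mu(-z)=1$. On $\mathcal I$ it also satisfies $0<\kappa\le\dot\mu\le L_\mu$ and $|\ddot\mu|\le L_\mu$. Examples are the logistic link and the *linear link* $\mu(z)=\frac12+z$.

### 2.2 Regularized Game and Dual Gap

Let $\psi\ge0$ be continuous and $\beta^{-1}$-strongly convex on the simplex with respect to $\|\cdot\|_1$, and let $\eta\in(0,\infty)$. The matrix $A_x(a,b)=\mu(z_x(a,b))-\frac12$ is skew-symmetric. Define
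$$\mathrm{gap}_x(\pi)=\max_{\pi'}\Big\{-\pi^\top A_x\pi'+\frac{\psi(\pi)-\psi(\pi')}{\eta}\Big\},\qquad \mathrm{DGap}_\eta(\pi)=\mathbb E_{x\sim d_0}\,\mathrm{gap}_x(\pi(\cdot\mid x)).$$

### 2.3 Interaction Protocol and Max-Regret

In round $t$, a prompt $x_t\sim d_0$ arrives independently of the past. The learner draws $a_t$ from its max-player policy $\pi_t$ and $b_t$ from its min-player policy. It then observes $y_t\sim\mathrm{Ber}(\mu(z_{x_t}(a_t,b_t)))$. As in Lee et al. (2026), the regret is
$$\mathrm{Reg}_\eta(T)=\sum_{t=1}^T\mathrm{DGap}_\eta(\pi_t).$$

**Notation.** We write $\iota=\log(dKT)$, and $Q[g]=g^\top Qg$ for a symmetric matrix $Q$. Constants in $\lesssim$ and $\asymp$ depend only on $\kappa,L_\mu,S$. "With high probability" (w.h.p.) means with failure probability at most $(dKT)^{-C}$, for a sufficiently large constant $C$.

We use Freedman's (1975) inequality in two forms.

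- **(F1)** A martingale whose increments are bounded by $b$, and whose total conditional variance is at most $v$, has absolute value $\lesssim\sqrt{v\iota}+b\iota$ w.h.p.
- **(F2)** For adapted variables in $[0,O(1)]$, their sum and the sum of their conditional means are each at most twice the other plus $O(\iota)$, w.h.p.

## 3 A New Analysis of Low-Rank Structure

Low rank implies that any $2r+1$ response features have a nontrivial combination $g$ with $\Theta_\star g=0$. Such relations let the learner evaluate many opponents by querying a few. The next theorem tests these relations without estimating $\Theta_\star$. In our application, the rows of $\Phi$ are the max-player's features and $\sigma^2=C_{\min}^{-1}$.

**Theorem 3.1.** *Let $r\le\sqrt d$, $\sigma^2\ge2$ and $n\le T$. Fix a matrix $\Phi\in\mathbb R^{n\times d}$ with rows in the unit ball, and a set $\mathcal V$ of at most $KT$ vectors in the unit ball. Let $Y\in\mathbb R^{n\times d}$ have independent rows, and suppose that for all $v\in\mathcal V$ and $i\le n$,*
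$$|(Yv)_i|\lesssim\sigma^2,\qquad \mathbb E(Yv)_i^2\lesssim\sigma^2,\qquad \|(\mathbb EY-\Phi\Theta_\star)v\|_2^2\lesssim\sigma^2.\tag{1}$$
*Define*
$$P=\Phi(\Phi^\top\Phi+\sigma^2I)^{-1}\Phi^\top,\quad H=P-\mathrm{diag}(P),\quad W=Y^\top HY,\quad Q=\Theta_\star^\top\Phi^\top\Phi\Theta_\star .$$
*There is a number $\tau\asymp\sigma^2\sqrt d\,\iota^2$ such that w.h.p., simultaneously for all combinations $g=\sum_{v\in\mathcal V}\gamma_vv$,*
$$\tfrac14Q[g]-\tau\|\gamma\|_1^2\ \le\ W[g]\ \le\ 2Q[g]+\tau\|\gamma\|_1^2.\tag{2}$$

### 3.1 Proof of Theorem 3.1

We have $0\preceq P\preceq I$, $\operatorname{tr}P\le d$ and $P_{ii}\le\sigma^{-2}$. Therefore
$$\|H\|_{\rm op}\le1,\qquad \sum_jH_{ij}^2\le P_{ii},\qquad |H_{ij}|\le\sqrt{P_{ii}}/\sigma.\tag{3}$$
Write $Y=\Phi\Theta_\star+B+\Xi$, where $\Xi=Y-\mathbb EY$ and $B$ is the bias. For $v,v'\in\mathcal V$, put $\xi=\Xi v$ and $\xi'=\Xi v'$.

**Bounding the Linear Noise Terms.** Fix a unit vector $w\in\mathbb R^n$. By (3), $\|Hw\|_2\le1$ and $\|Hw\|_\infty\le1/\sigma$. Thus $w^\top H\xi$ is a sum of independent centered terms, each of size $O(\sigma)$, with total variance $O(\sigma^2)$. By (F1), w.h.p.
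$$|w^\top H\xi|\lesssim\sigma\iota.\tag{4}$$

**Bounding the Quadratic Noise Terms.** Let $s_i=\sum_{j<i}H_{ij}\xi_j$, and define $s_i'$ from $\xi'$ in the same way. Since $H$ has zero diagonal,
$$\xi^\top H\xi'=\sum_i(\xi_is_i'+\xi_i's_i).$$
By (3) and (F1), w.h.p. $|s_i|,|s_i'|\lesssim\sigma\sqrt{P_{ii}}\,\iota$ for every $i$. Truncate these predictable variables at that level. The resulting martingale has increments $O(\sigma^2\iota)$ and total conditional variance $O(\sigma^4\iota^2d)$. A second application of (F1) gives, w.h.p.,
$$|\xi^\top H\xi'|\lesssim\sigma^2\sqrt d\,\iota^2.\tag{5}$$

**Combining the Bounds.** Let $\Pi$ be the projection onto the column space of $\Phi\Theta_\star$, which has dimension at most $2r$. Apply (4) to an orthonormal basis of this space and to the normalized nonzero vectors $Bv'$. Put $E=B+\Xi$. By (1), (5) and a union bound, for all $v,v'\in\mathcal V$,
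$$\|\Pi HEv\|_2^2\lesssim r\sigma^2\iota^2,\qquad |(Ev)^\top HEv'|\lesssim\sigma^2\sqrt d\,\iota^2.$$
By linearity, both bounds extend to every combination $g$, with an extra factor $\|\gamma\|_1^2$.

Now let $f=\Phi\Theta_\star g$, so that $\|f\|_2^2=Q[g]$ and
$$W[g]=f^\top Hf+2f^\top\Pi HEg+(Eg)^\top HEg.$$
The middle term is at most $\frac14Q[g]+4\|\Pi HEg\|_2^2$ in absolute value. For the first term, apply $s^2/(s+\sigma^2)\ge s-\sigma^2$ to the eigenvalues of $\Phi^\top\Phi$, and use $P_{ii}\le\frac12$. This gives
$$\tfrac12Q[g]-\sigma^2\|\Theta_\star g\|_2^2\le f^\top Hf\le Q[g].$$
Since $\|\Theta_\star g\|_2\le S\|\gamma\|_1$ and $r\le\sqrt d$, (2) follows. ∎

### 3.2 Discussions

A least-squares estimate of the vector $\Phi\Theta_\star g$ has squared error of order $\sigma^2d$. Theorem 3.1 resolves its squared length at the smaller scale $\sigma^2\sqrt d$.

This saving is well known in signal detection and signal-strength estimation (Ingster et al., 2010; Dicker, 2014; Kong and Valiant, 2018). In bandits, Foster et al. (2019) use it for model selection. Kong et al. (2020) use it to estimate inner products between arm parameters, and hence the optimal value. Our contribution is to use such estimates to discover low-rank structure online, while the max-player's distribution keeps changing.

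## 4 From Testing Relations to Optimal Regret

### 4.1 Feature Diversity and Computation Oracle

**Assumption 4.1 (Per-Prompt Coverage).** The learner knows a policy $\rho$ such that, for every $x$,
$$\Sigma_x:=\mathbb E_{b\sim\rho(\cdot\mid x)}[\phi(x,b)\phi(x,b)^\top]\succeq C_{\min}I.$$

Lee et al. (2026) state this condition on average over prompts, which is weaker. However, they apply their Coverage Lemma to two responses that share a prompt, and that step uses the conditional form above. Our lower bound satisfies both forms.

**Oracle (Regularized Best Response).** Given $\ell\in\mathbb R^K$, return $\arg\min_\pi\{\langle\ell,\pi\rangle+\psi(\pi)/\eta\}$. For KL regularization this is a softmax.

### 4.2 Upper Bound via Audited Landmarks

The algorithm `Audited Landmarks` (Appendix A) stores a short list of response features, called *landmarks*. It approximates every response by a combination of landmarks and regresses only on the landmarks' preference vectors. Held-out *audit* rounds check the approximations.

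**Theorem 4.2.** *Suppose that Assumption 4.1 holds and $r\le\sqrt d$. Let $\mathcal R=r^5\sqrt d\,C_{\min}^{-1}\iota^6$. For every $\beta^{-1}$-strongly convex regularizer, `Audited Landmarks` satisfies*
$$\mathbb E\,\mathrm{Reg}_\eta(T)\lesssim\min\big\{\eta\beta\mathcal R,\ \sqrt{\mathcal RT}\big\}+T_0\,\mathrm{DGap}_\eta(\rho).$$
*Here $T_0=0$ for the linear link, and $T_0\asymp d^4C_{\min}^{-2}\iota^2$ otherwise. The running time and the number of oracle calls are polynomial in $d,K,T$ and $1+\eta\beta$.*

Each warm-up round costs $\mathrm{DGap}_\eta(\rho)\le\frac12+\eta^{-1}\mathbb E_x\psi(\rho(\cdot\mid x))$.

*Proof Sketch.* The full proof is in Appendix B.

1. **From regret to one-sided error.** Smoothed fictitious play against an estimated payoff matrix gives a policy whose gap is quadratic in the error on the rows that this policy plays. The estimate need not be skew-symmetric.
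2. **Few epochs and few landmarks.** Audit data do not affect play until they refute a relation, at which point the current epoch ends. Theorem 3.1 therefore applies within each epoch. Every refutation and every new landmark doubles a determinant with at most $2r$ nontrivial factors, so each occurs $O(r\iota)$ times.
3. **A small regression problem.** The unrefuted relations have total squared error $\tilde O(\mathrm{poly}(r)\sqrt d\,C_{\min}^{-1})$. The remaining model has $\tilde O(dr)$ parameters, and the min-player explores it in only $\tilde O(r)$ directions.

### 4.3 Lower Bound via a Hidden Challenger

**Theorem 4.3.** *There is a constant $C$, depending only on $\kappa,L_\mu,S$, with the following property. Let $d\ge C$, $1\le r\le d/2$, $\eta\ge Cd\log d$ and $T\ge Cd^4$, and put $\mathcal H=d^{3/2}\sqrt r/\log d$. There are a prompt distribution, a feature map and a KL regularizer ($\beta=1$) such that:*

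1. *Every prompt has $K=d$ responses with orthonormal features. Thus the uniform policy has $C_{\min}=1/d$.*
2. *For every learner, some admissible $\Theta_\star$ gives*
$$\mathbb E\,\mathrm{Reg}_\eta(T)\gtrsim\min\Big\{\frac{\eta\mathcal H}{\log d},\ \sqrt{\mathcal HT}\Big\}.$$

*Proof Sketch.* The full proof is in Appendix C. For $r=1$, one of about $d/2$ challengers differs from the others. It beats the default response on some prompts and loses on others, according to an unknown linear function of the prompt. Its average advantage is zero, so it must be detected through second-order statistics. This costs a factor $\sqrt d$ more samples per challenger than detecting a mean. Until the learner finds it, the learner's policy is exploitable.

**Corollary 4.4.** *Fix $r$, take the linear link and $\beta=1$, and consider instances with $K\le\mathrm{poly}(d)$ and $C_{\min}\asymp1/d$. For $\eta\ge Cd\log d$ and $Cd^4\le T\le\mathrm{poly}(d)$, the minimax expected regret is*
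$$\tilde\Theta\big(\eta\,d^{3/2}\ \wedge\ d^{3/4}\sqrt T\big).$$
*For any other link, the same holds up to the additive warm-up cost in Theorem 4.2.*

**Discussions.** The following table compares rates for fixed rank and $C_{\min}\asymp1/d$, omitting logarithms and warm-up.

| Result | Regularized bound | $\eta$-free bound |
|---|---|---|
| Greedy Sampling (Lee et al., 2026) | $\eta d^5$ | $d^{5/2}\sqrt T$ |
| Explore-Then-Commit (Lee et al., 2026) | $d^2\sqrt{\eta T}$ | $d^{4/3}T^{2/3}$ |
| Theorem 4.2 (upper bound) | $\eta d^{3/2}$ | $d^{3/4}\sqrt T$ |
| Theorem 4.3 (lower bound) | $\eta d^{3/2}$ | $d^{3/4}\sqrt T$ |

The earlier bounds do not depend on $K$, whereas ours depends on it polylogarithmically.

The condition $\eta\gtrsim d\log d$ reflects the normalization. On orthonormal responses, the root mean square score is at most $S/d$. Thus $\eta\approx d$ is where typical preferences become comparable to the regularizer.

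For fixed $\eta$, the lower bound stops growing with $T$, so it does not constrain the coefficient of $\log T$ as $T\to\infty$. It shows that any bound with leading term $\eta dr\log T$ needs an additional term $\tilde\Omega(\eta d^{3/2}\sqrt r)$. For fixed $r$, that term dominates until $\log T$ is nearly $\sqrt d$.

**Relations to Prior Works.** Recent work on regularized regret treats multi-armed bandits (Ji et al., 2026), $f$-divergences through the eluder dimension (Wu et al., 2026), and greedy sampling under KL without an eluder factor (Wang et al., 2026). These results do not determine the role of rank in the GBPM.

In bilinear bandits, the bound $\tilde O(d^{3/2}\sqrt{rT})$ of Jun et al. (2019) concerns maximization over pairs of arms, and its $d^{3/2}$ lies outside the square root. Jin (2026) obtains the rate $d^{3/4}\sqrt T$ for linear contextual bandits with polynomially many actions. There the extra factor comes from menus that adapt to past observations, and it disappears for i.i.d. menus. Here it appears with i.i.d. prompts and comes from bilinearity.

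Our lower bound controls a posterior mean by the information gathered so far. This is in the spirit of Lattimore and Hao's (2021) argument for bandit phase retrieval.

## 5 Conclusion

For fixed rank and well-conditioned responses, regularized max-regret at polynomial horizons scales as $d^{3/2}$, and a polynomial-time algorithm attains this rate. The dominant cost is finding the opponents worth querying, which exceeds the cost of estimating the $O(d)$ parameters.

Three questions remain open. The dependence on rank lies between $r^{1/2}$ and $r^5$. We do not know whether the upper bound holds without per-prompt coverage. Finally, we have not optimized the warm-up for nonlinear links.

## Appendix A Pseudocode for `Audited Landmarks`

Set $\sigma^2=C_{\min}^{-1}\ge d$, take $\tau\ge3$ from Theorem 3.1, and define
$$M=\lfloor2r\log_2(1+TS^2)\rfloor+1,\qquad \Lambda=M(M+1)\tau.$$
The algorithm maintains four objects:

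- A landmark matrix $D\in\mathbb R^{d\times M}$, initially zero, whose columns are filled one at a time.
- The sum $W_-$ of the statistics $W$ of all closed epochs, initially zero.
- A *fit* iterate $\theta_t\in\mathbb R^{d\times M}$, updated as in Lemma B.2 over the Frobenius ball of radius $S\sqrt M$.
- A *pilot* score $\tilde z_t(a,b)\in\mathcal I$, defined in Section B.3. For the linear link, $\tilde z_t=0$.

After the warm-up of Section B.3, open the first epoch. In each round $t$, do the following.

1. **Encode.** For each response $b$ in turn, put $v=\phi(x_t,b)$ and minimize
$$F_v(c)=W_-[v-Dc]+2\Lambda(1+\|c\|_2^2)$$
over vectors $c$ supported on the filled columns. If the minimum is at most $6\Lambda$, let the code $c_b$ be the minimizer. Otherwise, put $v$ in the next column of $D$ and let $c_b$ be the corresponding coordinate vector. Record the residual $g_{t,b}=v-Dc_b$.

2. **Plan.** Set $\hat A_t(a,b)=\mu(\mathrm{clip}_{\mathcal I}(\phi(x_t,a)^\top\theta_tc_b))-\frac12$. Compute $\pi_t(\cdot\mid x_t)$ by Lemma B.1, with $\varepsilon\le(\eta\beta\wedge1)/T$. Draw $a_t$ from it.

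3. **Query.** Choose one of three modes uniformly at random.
   - *Fit.* Draw $b_t$ from a distribution $q_t$ satisfying
   $$\max_b\langle w,c_b\rangle^2\le2M\,\mathbb E_{b\sim q_t}\langle w,c_b\rangle^2\quad\text{for all }w\in\mathbb R^M.\tag{6}$$
   Such an approximate G-optimal design exists (Kiefer and Wolfowitz, 1960) and can be computed in polynomial time. Update $\theta_t$ with the feature $\phi(x_t,a_t)c_{b_t}^\top$.
   - *Pilot.* Draw $b_t\sim\rho(\cdot\mid x_t)$ and update the pilot.
   - *Audit.* Draw $b_t\sim\rho(\cdot\mid x_t)$. With $\tilde z=\tilde z_t(a_t,b_t)$, set
   $$\tilde y_t=\tilde z+\frac{y_t-\mu(\tilde z)}{\dot\mu(\tilde z)}.$$
   Append the row $\phi(x_t,a_t)$ to this epoch's $\Phi$, and the row $\tilde y_t\Sigma_{x_t}^{-1}\phi(x_t,b_t)$ to its $Y$. Recompute $W$. If $W[g_{s,b}]>50\Lambda$ for some audit round $s$ of this epoch and some $b$, add $W$ to $W_-$ and open a new epoch.

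**Safeguard.** The algorithm *halts* if the number of landmarks or of closed epochs reaches $M$, if some $F_v$ is not strictly convex, or if a code has $\|c_b\|_2^2>5$. After halting, it plans with $\hat A_t=0$ and makes no updates.

Step 1 adapts the approximate linear dependence test of Engel et al. (2004). Withholding observations to preserve independence goes back at least to Auer (2002).

## Appendix B Proof of Theorem 4.2

### B.1 Planning with a One-Sided Estimate

The next lemma extends the self-bounding argument of Lee et al. (2026, Theorem 3.1) to estimates that are not skew-symmetric. The procedure is smoothed fictitious play (Fudenberg and Levine, 1995).

**Lemma B.1.** *Let $\hat A\in[-\frac12,\frac12]^{K\times K}$. Starting from $\ell_0=0$, let $p_i$ be the oracle's response to $\ell_{i-1}$, and set $\ell_i=\frac1i\sum_{j\le i}\hat A^\top p_j$. Put*
$$\pi=\frac1n\sum_{i\le n}p_i,\qquad \varepsilon=\frac{\eta\beta(1+\log n)}{2n},\qquad e(p)^2=\sum_ap(a)\max_b\big(\hat A(a,b)-A_x(a,b)\big)^2.$$
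*Then $\mathrm{gap}_x(\pi)\le\min\{3\eta\beta\,e(\pi)^2,\ 2e(\pi)\}+2\varepsilon$.*

*Proof.* Let $f_i(p)=p_i^\top\hat Ap+\psi(p)/\eta$. Since $p_{i+1}$ minimizes $\sum_{j\le i}f_j$, induction gives $\sum_if_i(p_{i+1})\le\sum_if_i(\pi')$ for every $\pi'$.

The oracle is $\eta\beta$-Lipschitz from $\ell_\infty$ to $\ell_1$, so $\|p_{i+1}-p_i\|_1\le\eta\beta/i$. In $\sum_i(f_i(p_i)-f_i(p_{i+1}))$, the regularizer terms telescope to a nonpositive number, because $p_1$ minimizes $\psi$. Hence
$$\frac1n\sum_i\Big[p_i^\top\hat A(p_i-\pi')+\frac{\psi(p_i)-\psi(\pi')}\eta\Big]\le\varepsilon.\tag{7}$$

Let $G=\mathrm{gap}_x(\pi)$, let $\pi'$ attain it, and put $V=\frac1n\sum_i\|p_i-\pi\|_1^2$. Strong convexity gives
$$\frac1n\sum_i\psi(p_i)\ge\psi(\pi)+\frac V{2\beta},\qquad \|\pi-\pi'\|_1^2\le2\eta\beta G.$$
The second inequality holds because the objective defining $G$ is strongly concave and vanishes at $\pi$.

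Replace $\hat A$ by $A_x$ in (7), and use $p_i^\top A_xp_i=0$ and $\frac1n\sum_ie(p_i)^2=e(\pi)^2$. We obtain
$$G+\frac V{2\eta\beta}\le\varepsilon+\frac1n\sum_ie(p_i)\|p_i-\pi'\|_1\le\varepsilon+e(\pi)\big(\sqrt V+\sqrt{2\eta\beta G}\big).$$
The first inequality gives $G\le\varepsilon+2e(\pi)$. By AM–GM, the right-hand side is at most $\varepsilon+\frac V{2\eta\beta}+\frac G2+\frac32\eta\beta\,e(\pi)^2$, which gives the other bound. ∎

### B.2 Online Regression

We use the online Newton step (Hazan et al., 2007; Jun et al., 2017). Extend $\mu$ affinely outside $\mathcal I$ to a function $\bar\mu$ with slope in $[\kappa,L_\mu]$. Let $\mathcal K\subset\mathbb R^N$ be closed and convex, and contained in the centered ball of radius $R\ge1$.

Given a feature $X_t$ with $\|X_t\|_2^2\le5$, set $G_t=I+\sum_{s\le t}X_sX_s^\top$. Let $\theta_{t+1}$ be the projection onto $\mathcal K$, in the $G_t$-norm, of
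$$\theta_t-\kappa^{-1}\big(\bar\mu(\langle X_t,\theta_t\rangle)-y_t\big)G_t^{-1}X_t.$$
Sums below range over the rounds on which an update is made, and $z_t$ denotes the true score.

**Lemma B.2.** *Let $\theta\in\mathcal K$, possibly random, be such that $\langle X_t,\theta\rangle$ is determined before $y_t$ is drawn. Then w.h.p.*
$$\sum_t\langle X_t,\theta_t-\theta\rangle^2\lesssim R^2N\iota+\sum_t(\langle X_t,\theta\rangle-z_t)^2.$$

*Proof.* Put $u_t=\langle X_t,\theta_t-\theta\rangle$, $m_t=\langle X_t,\theta\rangle-z_t$ and $\epsilon_t=y_t-\mu(z_t)$. The slope bounds give
$$u_t\big(\bar\mu(\langle X_t,\theta_t\rangle)-y_t\big)\ge\kappa u_t^2-L_\mu|u_tm_t|-\epsilon_tu_t.$$
Projection does not increase the distance to $\theta$, so
$$\|\theta_{t+1}-\theta\|_{G_t}^2\le\|\theta_t-\theta\|_{G_{t-1}}^2-u_t^2+\frac2\kappa\big(L_\mu|u_tm_t|+\epsilon_tu_t\big)+O(R^2)\|X_t\|_{G_t^{-1}}^2.$$
Sum over $t$ and use three bounds:

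- $\sum_t\|X_t\|_{G_t^{-1}}^2\le\log\det G_T\lesssim N\iota$.
- $\frac{2L_\mu}\kappa|u_tm_t|\le\frac14u_t^2+O(m_t^2)$.
- $\frac2\kappa\sum_t\epsilon_tu_t\le\frac14\sum_tu_t^2+O(\iota)$ w.h.p., because $\exp\sum_t(\kappa\epsilon_tu_t-\kappa^2u_t^2/8)$ is a supermartingale by Hoeffding's lemma.

Rearranging proves the claim. ∎

### B.3 Linearizing the Link

This step is skipped for the linear link. Let $\mathcal K_0=\{\Theta:\|\Theta\|_{\rm op}\le S/2,\ \|\Theta\|_F\le S\}$.

During the warm-up, both players use $\rho$ for $T_0$ rounds. We run the update of Section B.2 over $\mathcal K_0$, with features $\phi(x_t,a_t)\phi(x_t,b_t)^\top$. Let $\bar\Theta$ be the average iterate. We then restart over
$$\mathcal K_1=\mathcal K_0\cap\{\Theta:\|\Theta-\bar\Theta\|_F^2\le1/(d^2\iota)\},$$
updating only in pilot rounds. The pilot $\tilde z_t$ is the score function of the current iterate.

**Lemma B.3.** *W.h.p., $\ \sum_{t\ \mathrm{audit}}\mathbb E_{b\sim\rho(\cdot\mid x_t)}\big(\tilde z_t(a_t,b)-z_{x_t}(a_t,b)\big)^4\lesssim1$.*

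*Proof.* In a warm-up round with iterate error $E_t$, the conditional mean of the squared score error is
$$\mathbb E_x\operatorname{tr}(E_t^\top\Sigma_xE_t\Sigma_x)\ge C_{\min}^2\|E_t\|_F^2.$$
Lemma B.2, (F2) and Jensen's inequality give $\|\bar\Theta-\Theta_\star\|_F^2\lesssim d^2\iota/(C_{\min}^2T_0)$. For a large enough constant in $T_0$, we get $\Theta_\star\in\mathcal K_1$. Every later squared pilot error is then at most $4/(d^2\iota)$.

By Lemma B.2, the squared errors in pilot rounds sum to $O(d^2\iota)$. Pilot and audit rounds are equally likely and sample responses identically. Two applications of (F2) therefore bound the sum in the lemma by $O(d^2\iota)$ when the exponent $4$ is replaced by $2$. Multiplying the two bounds completes the proof. ∎

### B.4 The Audits Are Valid

Let $\mathcal V=\{\phi(x_t,b):t\le T,\ b\in[K]\}$. Let $\mathcal E$ be the event that (2) holds after every audit round of every epoch.

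**Lemma B.4.** *The event $\mathcal E$ holds w.h.p.*

*Proof.* Draw all prompts in advance, and give each round two independent random seeds. The *audit seed* generates $(b_t,y_t)$ if the round is an audit. The other seed generates everything else.

Fix a time $t_0$. Condition on all prompts, all non-audit seeds, and all audit seeds before $t_0$. This determines whether an epoch starts at $t_0$. If one does, consider the modified run in which that epoch never closes. The real epoch is a prefix of this run.

In the modified run, audit outcomes after $t_0$ affect no code, iterate or policy. The conditioning therefore fixes $\mathcal V$, the audit times, the rows of $\Phi$ and the pilots. The rows of $Y$ remain independent.

We now check (1). The pseudo-response $\tilde y_t$ is bounded by a constant. For $v\in\mathcal V$,
$$|v^\top\Sigma_x^{-1}\phi(x,b)|\le\sigma^2,\qquad \mathbb E_{b\sim\rho}\big(v^\top\Sigma_x^{-1}\phi(x,b)\big)^2=v^\top\Sigma_x^{-1}v\le\sigma^2.$$
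These give the first two conditions. For the third, note that
$$\mathbb E_{b\sim\rho}\big[z_x(a,b)\,\phi(x,b)^\top\Sigma_x^{-1}v\big]=\phi(x,a)^\top\Theta_\star v.$$
Given $b_t$, Taylor's theorem shows that the mean of $\tilde y_t$ differs from the true score $z$ by at most $\frac{L_\mu}{2\kappa}(\tilde z-z)^2$. By Cauchy–Schwarz, $\|(\mathbb EY-\Phi\Theta_\star)v\|_2^2$ is at most $O(\sigma^2)$ times the corresponding sum of fourth powers in Lemma B.3. For the linear link it is zero.

For each prefix length, the conditioning determines whether that sum obeys the bound of Lemma B.3. Apply Theorem 3.1 whenever it does, and take a union bound over $t_0$ and the prefix length. By Lemma B.3, w.h.p. this covers every prefix of every real epoch. ∎

### B.5 Counting Epochs and Landmarks

Define the approximation error $\Delta_t=\max_b\big(\phi(x_t,a_t)^\top\Theta_\star g_{t,b}\big)^2$, and set it to zero after halting. The safeguard ensures $\Delta_t\lesssim M$ on every run.

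**Lemma B.5.** *On $\mathcal E$, the algorithm never halts, and $\sum_{t\ \mathrm{audit}}\Delta_t\lesssim rM\Lambda$.*

*Proof.* We argue inductively while both counts are below $M$. Let $Q_-$ be the sum of the matrices $Q$ of the closed epochs. It has rank at most $2r$ and norm at most $TS^2$.

The combination $g=v-Dc$ has $\|\gamma\|_1^2\le(M+1)(1+\|c\|_2^2)$. Summing (2) over the closed epochs gives
$$\tfrac14Q_-[g]+\Lambda(1+\|c\|_2^2)\le F_v(c)\le2Q_-[g]+3\Lambda(1+\|c\|_2^2).\tag{8}$$
The lower bound shows that the quadratic $F_v$ is strictly convex. It also shows that every accepted code satisfies
$$\|c_b\|_2^2\le5,\qquad Q_-[g_{t,b}]\le20\Lambda.\tag{9}$$
A new landmark satisfies (9) trivially, since its residual is zero.

*Landmarks.* If $v$ becomes a landmark, the upper bound in (8) implies
$$\min_c\{Q_-[v-Dc]+\Lambda\|c\|_2^2\}>\Lambda.$$
By the Schur complement formula, inserting $v$ multiplies $\det(I+D^\top Q_-D/\Lambda)$ by one plus this minimum divided by $\Lambda$. That factor exceeds $2$. The determinant does not decrease when $Q_-$ grows, and it never exceeds $(1+TS^2)^{2r}$. Hence there are fewer than $M$ landmarks.

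*Epochs.* By (9), each recorded residual has $\|\gamma\|_1^2\le6(M+1)$. Thus $\tau\|\gamma\|_1^2\le6\Lambda$ and $\|g\|_2^2\le2\Lambda$. If $g$ closes an epoch, then (2) and (9) give
$$Q[g]>22\Lambda\ge(I+Q_-)[g].$$
It follows that $\det(I+Q_-+Q)\ge2\det(I+Q_-)$. This determinant is also at most $(1+TS^2)^{2r}$, so fewer than $M$ epochs close. In particular, the algorithm never halts.

*Approximation error.* Fix an epoch and discard its last audit round, which contributes $O(M)$. Form $\Phi$, $W$ and $Q$ from the remaining audit rounds. None of their residuals closed the epoch at that point, so (2) gives $Q[g]\le224\Lambda$ for each of them.

Let $\Pi$ be the projection onto the column space of $\Phi\Theta_\star$. Cauchy–Schwarz gives
$$(\Phi\Theta_\star g)_i^2\le\Pi_{ii}\,Q[g].$$
Since $\operatorname{tr}\Pi\le2r$, these rounds contribute at most $448r\Lambda$. Summing over at most $M$ epochs proves the claim. ∎

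### B.6 Main Proof

All sums here range over rounds after the warm-up. Every summand is $O(M)$, so failure events contribute negligibly to expectations. The mode is independent of the history and of $(x_t,a_t)$. Lemma B.5 therefore gives
$$\mathbb E\sum_t\Delta_t=3\,\mathbb E\sum_{t\ \mathrm{audit}}\Delta_t\lesssim rM\Lambda.$$

Let $\theta=\Theta_\star D$, where $D$ is the final landmark matrix. Then $\|\theta\|_F\le S\sqrt M$. Codes vanish on columns that are not yet filled, so
$$\phi(x_t,a)^\top\theta c_b=z_{x_t}(a,b)-\phi(x_t,a)^\top\Theta_\star g_{t,b}.\tag{10}$$
In particular, this quantity is determined before $y_t$ is drawn.

Put $u_t(b)=\phi(x_t,a_t)^\top(\theta_t-\theta)c_b$, and set it to zero after halting. Lemma B.2, with $N=dM$ and $R^2\lesssim M$, gives
$$\mathbb E\sum_t\mathbb E_{b\sim q_t}u_t(b)^2=3\,\mathbb E\sum_{t\ \mathrm{fit}}u_t(b_t)^2\lesssim M^2d\iota+rM\Lambda.$$

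Let $e_t$ be the error $e(\pi)$ of Lemma B.1 in round $t$. By (6), (10) and the Lipschitz property of $\mu\circ\mathrm{clip}_{\mathcal I}$,
$$\mathbb E\sum_te_t^2\lesssim M^3d\iota+rM^2\Lambda\lesssim r^5\sigma^2\sqrt d\,\iota^6=\mathcal R.$$
Here we used $M\lesssim r\iota$, $\Lambda\lesssim M^2\sigma^2\sqrt d\,\iota^2$ and $\sigma^2\ge d$.

Finally, $\pi_t(\cdot\mid x)$ is the distribution the algorithm would output if $x_t=x$. Since $x_t$ is fresh, $\mathbb E\,\mathrm{DGap}_\eta(\pi_t)=\mathbb E\,\mathrm{gap}_{x_t}(\pi_t(\cdot\mid x_t))$. Lemma B.1 and Cauchy–Schwarz bound the regret after the warm-up by $O(\eta\beta\mathcal R\wedge\sqrt{\mathcal RT})$. The warm-up costs at most $T_0\,\mathrm{DGap}_\eta(\rho)$.

Each round uses linear algebra, at most one convex projection, at most one design computation, and $\tilde O((1+\eta\beta)T)$ oracle calls. ∎

## Appendix C Proof of Theorem 4.3

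### C.1 The Instance

Let $p$ be the largest power of two not exceeding $d/(2r)$, and put $d'=d-rp\ge d/2$. Write $\mathbb R^d=(\mathbb R^r\otimes\mathbb R^p)\oplus\mathbb R^{d'}$, and let $f_1,\dots,f_{d'}$ be the standard basis of the second summand. Let $h_1=\mathbf 1,h_2,\dots,h_p\in\{\pm1\}^p$ be the columns of a Hadamard matrix.

A prompt is a uniform pair $(i,\xi)\in[r]\times\{\pm1\}^p$. It has two kinds of responses:

- The *probes* $e_{i'}\otimes(\xi\circ h_j)/\sqrt p$, for $i'\in[r]$ and $j\in[p]$, where $\circ$ is the entrywise product. We call $i'$ the probe's *block*.
- The *challengers* $f_1,\dots,f_{d'}$.

These $d$ features are orthonormal. The probe with $(i',j)=(i,1)$ is the *default* response, and it always receives the action label $0$.

Fix $\lambda$ with
$$\frac{32\log(2d)}{\kappa\eta}\le\lambda\le\frac Sd,\tag{11}$$
and put $\alpha=\kappa\lambda/2$. Let $\psi=\mathrm{KL}(\cdot\,\|\,\pi_{\rm ref})$. The reference policy gives mass $e^{-\eta\alpha/2}$ to each challenger and mass $e^{-\eta(\alpha/2+L_\mu\lambda\sqrt p)}$ to each non-default probe. The default receives the rest, which is at least $\frac12$ by (11).

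Draw $k_i\in[d']$ and $U_i\in\{\pm1\}^p$ uniformly and independently for $i\in[r]$, and set
$$\Theta_\star=\lambda\sum_{i=1}^r\big(f_{k_i}(e_i\otimes U_i)^\top-(e_i\otimes U_i)f_{k_i}^\top\big).$$
This matrix has rank at most $2r$ and nuclear norm at most $2r\lambda\sqrt p\le S$. The score of challenger $k$ against probe $(i',j)$ is
$$\lambda\,\mathbf 1\{k=k_{i'}\}\,\langle U_{i'},\xi\circ h_j\rangle/\sqrt p.$$
Two probes always tie, and so do two challengers.

### C.2 Missing the Challenger Is Costly

**Lemma C.1.** *Suppose that $\langle U_i,\xi\rangle/\sqrt p\in[\frac12,4]$ and $\pi(k_i)\le\kappa/(64L_\mu)$. Then $\mathrm{gap}_{(i,\xi)}(\pi)\ge\alpha/8$.*

*Proof.* Let $\pi_0$ be the mass on the default, and let $\pi_P$ be the mass on the other probes. Entropy is at most $\log d$, so
$$\psi(\pi)/\eta\ge(1-\pi_0)\alpha/2+\pi_PL_\mu\lambda\sqrt p-(\log d)/\eta.$$

Challenger $k_i$ has advantage at least $\pi_0\alpha-\pi_PL_\mu\lambda\sqrt p$ against $\pi$, and its regularization cost is $\alpha/2$. Using it as the opponent gives
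$$\mathrm{gap}\ge\pi_0\alpha/2-(\log d)/\eta.$$

The default has advantage at least $-4L_\mu\lambda\,\pi(k_i)$ against $\pi$, and its cost is at most $(\log2)/\eta$. Using it as the opponent gives
$$\mathrm{gap}\ge(1-\pi_0)\alpha/2-4L_\mu\lambda\,\pi(k_i)-\log(2d)/\eta.$$

Averaging the two bounds and applying (11) gives $\mathrm{gap}\ge\alpha/4-\alpha/16-\alpha/16=\alpha/8$. ∎

### C.3 Each Challenger Is Hard to Test

For a small constant $c>0$, put
$$n=\Big\lfloor\frac{c\sqrt p}{\lambda^2\log d}\Big\rfloor,\qquad T_1=\min\{T,\ \lfloor nrd'/10^4\rfloor\}.$$
Both floors exceed $1$ for large $d$, by (11). We consider histories of $T_1$ rounds, including the learner's internal randomness.

Fix a block $i$ and the parameters of all other blocks. Let $\mathbb P_0$ be the law of the history when the $i$-th term of $\Theta_\star$ is removed. Define $\tilde{\mathbb P}_k$ from $\mathbb P_0$ by one change: draw $U\in\{\pm1\}^p$ uniformly, and answer the *first $n$* comparisons between challenger $k$ and block $i$ as if $(k_i,U_i)=(k,U)$.

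**Lemma C.2.** *If $c$ is small enough, then $\mathrm{TV}(\tilde{\mathbb P}_k,\mathbb P_0)\le1/100$ for every $k$.*

*Proof.* All expectations are under $\tilde{\mathbb P}_k$. Let $I_t$ indicate that round $t$ is one of the $n$ altered comparisons. On such a round, let $V_t=\xi_t\circ h_{j_t}$ be the sign vector of the chosen probe, and put $Z_t=\langle U,V_t\rangle/\sqrt p$.

*Step 1: choosing the probe gains only a logarithm.* Let $\vartheta=2\log(4d^2)$. For a fixed unit vector $w$ and a fixed $j$, Hoeffding's inequality gives
$$\mathbb E\big(\langle w,\xi_t\circ h_j\rangle^2-\vartheta\big)_+\le4e^{-\vartheta/2}=d^{-2}.$$
Let each $w_t$ be determined by $U$ and the history before round $t$. Split $\langle w_t,V_t\rangle^2$ at the level $\vartheta\|w_t\|_2^2$, and sum the excess over all $j$. Since $\sum_tI_t\le n$ and $T_1p\le nd^2$,
$$\mathbb E\sum_tI_t\langle w_t,V_t\rangle^2\le(\vartheta+1)\,n\,\mathbb E\max_t\|w_t\|_2^2.\tag{12}$$

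*Step 2: the posterior mean stays small.* Put $s=L_\mu^2\lambda^2(\vartheta+1)n\lesssim c\sqrt p$. The mutual information between $U$ and the history is at most $\mathbb E_U\mathrm{KL}(\tilde{\mathbb P}_k(\cdot\mid U)\,\|\,\mathbb P_0)$. We bound this using the chain rule, the inequality $\mathrm{KL}(\mathrm{Ber}(q)\|\mathrm{Ber}(\frac12))\le4(q-\frac12)^2$, and (12) with $w_t=U/\sqrt p$:
$$I(U;\text{history})\le4L_\mu^2\lambda^2\,\mathbb E\sum_tI_tZ_t^2\le4s.$$

Let $\bar U_t$ be the posterior mean of $U$ after round $t$. The coordinates of $U$ are independent, so their individual mutual informations with the history sum to at most $4s$. Pinsker's inequality gives $\mathbb E\|\bar U_{T_1}\|_2^2\le8s$. Doob's inequality then gives $\mathbb E\max_t\|\bar U_t\|_2^2\le32s$.

*Step 3: the mixture is close to the null.* Given the past, the current prompt and responses carry no further information about $U$. Taylor's theorem gives
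$$\big|\mu(\lambda Z_t)-\tfrac12-\dot\mu(0)\lambda Z_t\big|\le L_\mu\lambda^2Z_t^2/2.$$
Apply the chain rule to the mixture, and then use (12) and $Z_t^2\le p$:
$$\begin{aligned}\mathrm{KL}(\tilde{\mathbb P}_k\|\mathbb P_0)&\le\frac{8L_\mu^2\lambda^2}p\,\mathbb E\sum_tI_t\langle\bar U_{t-1},V_t\rangle^2+2L_\mu^2\lambda^4\,\mathbb E\sum_tI_tZ_t^4\\&\le\frac{256s^2}p+2\lambda^2ps.\end{aligned}$$
Since $s\lesssim c\sqrt p$ and $\lambda\le S/d$, this is $O(c^2+c)$. Pinsker's inequality completes the proof. ∎

### C.4 Main Proof

Fix $t\le T_1$, and draw a fresh uniform sign vector $\xi$. Let $N_i$ count the comparisons between challengers and block $i$ in the first $T_1$ rounds, and put $\bar N=nd'/100$. Since $\sum_iN_i\le T_1$, Markov's inequality gives
$$\frac1r\sum_i\mathbb P(N_i>\bar N)\le\frac1{100}.\tag{13}$$

Fix $i$ and the parameters of the other blocks, and define two events for each challenger $k$:

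- $E_k$ is the event that $\pi_t(k\mid i,\xi)>\kappa/(64L_\mu)$.
- $C_k$ is the event that challenger $k$ appears in more than $n$ of the first $\lfloor\bar N\rfloor$ comparisons counted by $N_i$.

On any outcome, at most $64L_\mu/\kappa$ of the events $E_k$ occur, and at most $d'/100$ of the events $C_k$ occur.

Let $\mathbb P_k$ be the true law given $k_i=k$. Couple it with $\tilde{\mathbb P}_k$ until the $(n+1)$-st comparison between $k$ and block $i$ is requested. Suppose that $N_i\le\bar N$ in the true run. Then either the two histories coincide, or $C_k$ occurs in both. Hence, by Lemma C.2,
$$\mathbb P_k(E_k,\ N_i\le\bar N)\le\tilde{\mathbb P}_k(E_k\cup C_k)\le\mathbb P_0(E_k)+\mathbb P_0(C_k)+\tfrac1{100}.$$
For large $d$, the average of the right-hand side over $k$ is at most $3/100$. Combining this with (13), for a fresh prompt $(i,\xi)$,
$$\mathbb P\Big(\pi_t(k_i\mid i,\xi)>\frac\kappa{64L_\mu}\Big)\le\frac4{100}.$$

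The variable $Z=\langle U_i,\xi\rangle/\sqrt p$ is symmetric, with $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$. The Paley–Zygmund and Chebyshev inequalities give
$$\mathbb P(\tfrac12\le Z\le4)\ge\tfrac12\big(\tfrac3{16}-\tfrac1{16}\big)=\tfrac1{16}.$$
Thus Lemma C.1 applies with probability at least $\frac1{16}-\frac4{100}>\frac1{50}$. Gaps are nonnegative, so, averaging over $\Theta_\star$,
$$\mathbb E\,\mathrm{Reg}_\eta(T)\ge\frac{\alpha T_1}{400}\gtrsim\min\Big\{\lambda T,\ \frac{rd'\sqrt p}{\lambda\log d}\Big\}\asymp\min\Big\{\lambda T,\ \frac{\mathcal H}\lambda\Big\}.$$

Finally, choose
$$\lambda=\max\Big\{\frac{32\log(2d)}{\kappa\eta},\ \sqrt{\frac{\mathcal H}T}\Big\}.$$
The assumptions on $\eta$ and $T$ ensure (11). Since $\lambda T\ge\mathcal H/\lambda$, the average regret is $\gtrsim\mathcal H/\lambda$, which is the claimed bound. Some realization of $\Theta_\star$ attains at least this average. ∎
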